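# The Minimax Regret of Non-Stationary Bandits with Bursty Global Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian bandits in which all arms jump together at random times. For two arms and Poisson change times, Ghatak proposed to commit to one arm and to look for changes on that arm alone. We determine how well any policy can do, for $K$ arms and for times between changes drawn from any law with a monotone hazard rate and a median that is not too small. If changes occur at rate $\lambda$, the minimax regret per change equals, within constant factors, $K\ln(1/\lambda)$ plus an explicit functional of the law. The second term is the price of nearby changes that cancel on the watched arm. The Poisson model turns out to be a boundary case: for fixed $K$ and Weibull times of any shape $\kappa<1$, the regret per change has order $\lambda^{-(1-\kappa)/2}\ln^{\kappa/2}(1/\lambda)$. For truncated power laws, it is logarithmic exactly when the tail index exceeds $(3-\sqrt5)/2$. The lower bound holds even if the law is known. When the means lie in a known interval, the upper bound is attained without knowing the law.

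## 1. Introduction

In a multi-armed bandit problem, a player repeatedly picks one of $K$ arms and sees only the reward of that arm. If the mean rewards can change, a discarded arm may become the best one unnoticed, so the player must keep probing arms that it believes to be inferior. This expense appears avoidable when changes are *global*, meaning that all arms move at once. The arm being played then reports every change for free.

The TS-CD algorithm of Ghatak [1] is built on this idea. It runs Thompson sampling on two arms, commits to the better one, and restarts when a two-window test on that arm fires. Changes arrive as a Poisson process. The analysis sets aside the event that two changes fall too close together, and requires its probability $p_{change}$ to be small. We ask what this event costs, and how far the Poisson assumption can be relaxed.

**Related Work:** For arbitrary changes, Garivier and Moulines [2] proved an $\Omega(\sqrt T)$ regret bound over $T$ slots by raising an arm while it is not being played. With $\lambda T$ changes, the minimax regret per slot is $\sqrt{K\lambda}$ up to logarithms [3], [4]. Huang et al. [4] also give an instance-dependent lower bound of order $K\ln(1/\lambda)$ per change, which holds even when the change times are known. Zhang [5] determines the trade-off between stationary regret and the regret from one hidden improvement, for noiseless rewards.

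For global changes, Mukherjee and Maillard [6] obtain logarithmic regret per change without forced exploration. They assume separated change points, and suggest that such an assumption is needed. Komiyama et al. [7] also dispense with forced exploration, under detectability conditions. Gafni et al. [8] remove spacing assumptions in a full-information tracking problem, where the cost per change stays logarithmic. Random change times are studied empirically in [9], and through square-root bounds in the entropy rate of the best arm in [10]. To our knowledge, no earlier result says where between $K\lambda\ln(1/\lambda)$ and $\sqrt{K\lambda}$ the regret per slot lies for a given non-Poisson law of the change times.

We borrow several ideas. Balancing inspections against an age-dependent hazard is classical in reliability theory [11], [12]. Exploration that decays after a restart appears in [13], and saturating counters appear in [14]. Our lower bound combines the interval argument of [2] with the standard second-moment bound for a pulse at an unknown location (see, e.g., [15]).

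### 1.1 Contributions and Organization

- We characterize the minimax regret per change (Theorem 1 in Section 3). Let $D$ be the time between changes, $\lambda=1/\mathbb ED$ and $L=\ln(1/\lambda)$. The answer has order
$$KL+\sum_{n\ge1}\ \min_{1\le s\le\infty}\Big\{\frac{K\,\mathbb P(D\ge n)}{s}+\mathbb P(D\le L)\,\mathbb P(D=n)\,\mathbb E\min(D,s)\Big\}.$$
The constants are uniform over $K$ and over the laws covered. The analysis of more than two arms was left open in [1].
- We give a policy that attains this order with no minimum spacing between changes (Section 2). It probes the other arms at a rate that depends on the time since it last noticed a change.
- We evaluate the formula (Section 4). In the model of [1], the best possible time-averaged regret has order $\lambda L$, so the vanishing time average stated there on a success event cannot hold unconditionally. Logarithmic regret per change extends to every nondecreasing hazard rate. For fixed $K$ it fails polynomially for every Weibull law that is burstier than Poisson, even though $p_{change}\to0$.

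## 2. The $K$-Armed Bandit Setting

In slot $n$, the player picks an arm $I_n\in\{1,\dots,K\}$, where $K\ge2$, and receives $\mu_{I_n}(n)+\xi_n$. The $\xi_n$ are independent standard normal variables, so rewards are measured in units of the known noise level.

Time is divided into *segments* whose lengths $D_1,D_2,\dots$ are independent copies of a positive integer variable $D$ with distribution function $F$ and finite mean $1/\lambda$. *Change $i$* is the start of segment $i$. An *environment* assigns a mean vector to each segment. It may be random and may depend on all the $D_i$, but not on the noise or on the player's randomness. It must satisfy two conditions.

- **(A1)** In each segment one arm is optimal, and every other arm falls short of it by an amount in $[\Delta_\mu,\Delta_{\max}]$.
- **(A2)** At each change, the mean of every arm moves by at least $\Delta_m$.

The three constants are positive and known, with $\Delta_{\max}\ge2\Delta_\mu$. For $K=2$ and geometric $D$, this is the slotted form of the model in [1]. We write
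$$f(n)=\mathbb P(D=n),\quad S(n)=\mathbb P(D\ge n),\quad r(n)=\frac{f(n)}{S(n)},\quad G(s)=\mathbb E\min(D,s),\quad p=F(L).$$
Here $r$ is the hazard rate, defined where $S>0$. The median $m$ is the largest integer with $S(m)\ge1/2$.

**Regret:** Let $\mathcal R(T)=\sum_{n\le T}(\max_j\mu_j(n)-\mu_{I_n}(n))$. The minimax regret per change is
$$\Gamma(F)=\inf_{\text{policy}}\ \sup_{\text{environment}}\ \limsup_{T\to\infty}\frac{\mathbb E\,\mathcal R(T)}{\lambda T}.$$
We will compare it with $KL+\Psi$, where
$$\Psi=\sum_{n\ge1}\psi(n),\qquad \psi(n)=\min_{1\le s\le\infty}\Big\{\frac{KS(n)}s+p\,f(n)\,G(s)\Big\}.\tag{1}$$
Since $G(s)\le s$, we have
$$\psi(n)\le2\sqrt{Kp\,f(n)S(n)}.\tag{2}$$

**Assumption 1.** For a fixed $\epsilon\in(0,1)$, the median satisfies $m\ge K\lambda^{-\epsilon}$.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\Delta_\mu,\Delta_m,\Delta_{\max},\epsilon$. The rate $\lambda$ lies below a threshold that depends on the same quantities. As $m\le2/\lambda$, Assumption 1 gives $K\le1/\lambda$.

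**The policy:** Put
$$H=\lceil1/\lambda\rceil,\quad \eta=H^{-3},\quad \nu=\frac{\Delta_\mu}{\sqrt\pi}e^{-\Delta_{\max}^2/4},\quad \gamma=\frac{1-\nu}{1+\nu},\quad w=\Big\lceil\frac{48\ln H}{\Delta_m^2}\Big\rceil,\quad \ell=9w.$$
Let $h=\lceil C_0\ln H\rceil$, with $C_0$ so large that
$$h\ge6w,\qquad \gamma^{h/2}\le\eta,\qquad (6Hh/\nu)\,e^{-\nu^3h/384}\le\eta.\tag{3}$$
The policy takes a nondecreasing *schedule* $s:\mathbb N\to\mathbb N\cup\{\infty\}$. It smooths this into a probing rate
$$a(u)=\min\Big\{\frac1K,\ \max\Big\{\frac1H,\ \frac6{\nu u},\ \frac2{u^2}\sum_{v\le u}v\beta(v)\Big\}\Big\},\qquad \beta(v)=\frac{\mathbf 1\{v\le H^2\}}{s(v)}.\tag{4}$$
Its state consists of a *leader* $b$, a counter $V_j$ for each arm, and a clock $A$. A *reset* sets every $V_j$ to $h$ and $A$ to $1$.

> **Algorithm 1.** Set $b=1$ and reset. In round $t=1,2,\dots$, which consists of three slots:
>
> 1. Play $b$ and call the reward $x_t$. Let $j=1+(t\bmod K)$. We say that it is the *turn* of arm $j$.
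> 2. If $j\ne b$, hold a *duel* with probability $1$ when $V_j<2h$, and with probability $Ka(A)$ when $V_j=2h$. In a duel, play $b$ and then $j$. If $j$ earns more, decrease $V_j$ by one. Otherwise set $V_j\leftarrow\min(V_j+1,2h)$. In a round without a duel, play $b$ twice more.
> 3. Increase $A$ by one.
> 4. If $V_j=0$, make $j$ the leader and reset. Otherwise, raise an *alarm* and reset if $t\ge 2w$, the samples $x_{t-2w+1},\dots,x_t$ all come from one arm, and the averages of their two halves differ by more than $\Delta_m/2$.

## 3. Mathematical Characterization of the Minimax Regret

Informally, regret has three sources.

- After a change, the best arm must be identified again. This costs $KL$.
- Probing each arm once every $s$ slots costs $K/s$ per slot. A segment reaches age $n$ with probability $S(n)$.
- A segment ends at age $n$ with probability $f(n)$, and the next one is too short to notice with probability about $p$. The watched arm may then return to its old mean while another arm overtakes it. The error lasts until the next probe or the next change, and so costs about $G(s)$.

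Lemmas 1–4 show that Algorithm 1 pays no more than this. Lemmas 5–7 show that every policy pays as much. We begin with the properties that the smoothing (4) provides.

**Lemma 1.** *The function $a$ is nonincreasing and at least $1/H$, and $u^2a(u)$ is nondecreasing. Moreover, $1/a(u+1)-1/a(u)\le\nu/2$ for all $u$, and $1/a(u)\le\max\{K,s(u)\}$ for $u\le H^2$. Finally,*
$$B(n):=\sum_{u\le n}\Big(a(u)-\frac1H\Big)\le CL+4\sum_{v\le n}\beta(v)\le CH^2.$$

*Proof.* Let $a_0(u)$ be the inner maximum in (4). Its third entry is $(u+1)/u$ times a weighted running average of the nonincreasing sequence $\beta$. That entry is therefore nonincreasing and at least $\beta(u)$. Each entry becomes nondecreasing when multiplied by $u^2$. Hence
$$\frac1{a_0(u+1)}-\frac1{a_0(u)}\le\frac{2u+1}{u^2a_0(u)}\le\frac3{u\,a_0(u)}\le\frac\nu2,$$
and the same bound holds for $1/a=\max\{K,1/a_0\}$.

For the last claim, the second entry exceeds $1/H$ only when $u\le6H/\nu$, so it contributes at most $CL$. The third is summed using $\sum_{u\ge v}u^{-2}\le2/v$. ∎

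In a duel against the leader $b$, score $+1$ if arm $j$ wins and $-1$ otherwise. The mean score is $d_j=2\Phi((\mu_j-\mu_b)/\sqrt2)-1$, where $\Phi$ is the standard normal distribution function. Write $*$ for the optimal arm. By (A1) and the definition of $\nu$,
$$d_*-d_j\ge\nu\quad\text{for all }j\ne *.\tag{5}$$
Since $d_b=0$, we have $d_*\ge\nu$ if $b\ne *$, and $d_j\le-\nu$ for all $j\ne b$ if $b=*$. For any state of the algorithm, define
$$Z=\gamma^{2h-\max_jV_j}/a(A)\le H.$$

**Lemma 2.** *Suppose that at the end of some round the leader is suboptimal, and that the means never change again. Conditionally on the past, the following hold.*

*(a) The expected number of rounds until the next reset is at most $C(KL+Z)$.*

*(b) If a reset has just occurred, the next reset is caused by a suboptimal arm taking the lead with probability at most $\eta$.*

*Proof.* (a) Just before each turn of the optimal arm, evaluate
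$$\Xi=\frac{\gamma^{2h-V_*}}{Ka(A)}+V_*,$$
and set $\Xi=0$ once a reset has occurred. Between two turns the clock advances by $K$, so $1/(Ka(A))$ grows by at most $\nu/2$. The optimal arm wins a duel with probability $q\ge(1+\nu)/2$.

Suppose $V_*<2h$. Since $q\gamma+(1-q)/\gamma\le1$, the first term of $\Xi$ grows by at most $\nu/2$ in expectation. The second term falls by at least $\nu$ in expectation.

Suppose $V_*=2h$. The expected value of $\gamma^{2h-V_*}$ after the turn is $1-Ka(A)q(1-\gamma)\le1-\nu Ka(A)$. The first term therefore falls by at least $\nu/2$ in expectation, and the second does not grow.

In both cases $\Xi$ has drift at most $-\nu/2$. The expected number of turns before a reset is thus at most $2/\nu$ times the initial value of $\Xi$, which is at most $Z/K+1+2h$. Turns are $K$ rounds apart, and (a) follows.

(b) Draw the scores of each arm against this leader in advance, and let $W_j(k)$ be the sum of the first $k$ scores of arm $j$. Put $\theta=\nu/8$ and $k_0=\lceil2h/\nu\rceil\le3h/\nu$. By Hoeffding's inequality and (3), with probability at least $1-\eta$,
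$$|W_j(k)-kd_j|\le\theta h\quad\text{for all }j\ne b\text{ and }k\le k_0.$$
On this event $V_*$ stays below $2h$, so the optimal arm duels at every turn. Unless a reset comes first, $V_*$ reaches $0$ within $k_*=\lceil(1+\theta)h/d_*\rceil\le k_0$ turns.

Until then, any other arm has at most $k_*$ duels. To take the lead it needs a run of consecutive duels with total score at least $h$. By (5), every such run has total score at most
$$k_*(d_*-\nu)+2\theta h\le(1+\theta)(1-\nu)h+1+2\theta h\le(1-5\nu/8)h+1<h.\qquad∎$$

Next we bound the cost of one segment. Charge each round to the segment containing its first slot. Let $\tau_i$ be the first round charged to segment $i$ or to a later segment. Let $Z_i$ be the value of $Z$ at the end of round $\tau_i+2w$.

**Lemma 3.** *Fix the segment lengths and the means. If $n$ rounds before the horizon are charged to segment $i$, their expected regret is at most*
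$$CK\Big(L+\lambda n+\sum_{v\le D_i}\beta(v)\Big)+C\,\mathbb E\min(D_i,Z_i).$$

*Proof.* The first $2w+1$ rounds and the last round cost at most $CL$. The remaining rounds, and the tests performed in them, lie inside the segment. We consider only these rounds, and may pretend that the segment never ends.

The resets cut these rounds into *reigns*. All reigns but the first begin with a reset, and we call them *fresh*. A *mishap* is one of the following three events.

1. An alarm is raised. The test statistic is then pure $\mathcal N(0,2/w)$ noise, so this has probability at most $e^{-\Delta_m^2w/16}\le\eta$ per round.
2. A fresh reign of a suboptimal arm ends with another suboptimal arm taking the lead. By Lemma 2(b), this has probability at most $\eta$ per reign.
3. A fresh reign of the optimal arm ends with a loss of the lead. Some arm must then have a run of duels in that reign with total score $h$. By the gambler's ruin bound, such a run starts in a given round with probability at most $\gamma^h\le\eta$.

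The expected number of mishaps is therefore at most $3n\eta$. Of two consecutive completed fresh reigns, at least one ends in a mishap. Hence the number $N$ of reigns satisfies $\mathbb EN\le3+6n\eta$.

After a reset, $Z\le\gamma^hH\le1$. By Lemma 2(a), the reigns of suboptimal arms thus have expected total length at most $CKL\,\mathbb EN+C\,\mathbb E\min(D_i,Z_i)$.

In reigns of the optimal arm, only duels cause regret. Let $N_1$ count those begun with $V_j<2h$, and $N_2$ those begun with $V_j=2h$. A duel of the first kind raises $\sum_jV_j$ by at least $\nu$ in conditional expectation. A duel of the second kind lowers it by at most one. The net increase within a reign is at most $2hK$, so
$$\nu\,\mathbb EN_1\le2hK\,\mathbb EN+\mathbb EN_2.$$
The clock values within a reign are distinct and $a$ is nonincreasing, so
$$\mathbb EN_2\le K\big(n/H+B(n)\,\mathbb EN\big).$$
Finally, Lemma 1 gives $(L+B(n))\,n\eta\le C\lambda n$. Adding the bounds and using $n\le D_i$ proves the claim. ∎

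The clock measures the time since the last reset. After several missed changes, this can far exceed the true age of the segment. The next lemma shows that such chains cost only a constant factor. It needs no assumption on the hazard rate.

**Lemma 4.** *Under Assumption 1, Algorithm 1 satisfies*
$$\frac{\mathbb E\,\mathcal R(T)}{\lambda T}\le C\Big(KL+\sum_{n\ge1}\Big\{\frac{KS(n)}{s(n)}+F(\ell)f(n)G(s(n))\Big\}\Big)+o(1)\tag{6}$$
*as $T\to\infty$. This holds uniformly over environments, and uniformly even if $D_1$ is given an arbitrary law.*

*Proof.* Call change $i\ge3$ *exposed* if $D_{i-1}>\ell$ and $D_i>\ell$. This has probability at least $1/4$, because $\ell<m$.

Fix the lengths and the means, and let change $i$ be exposed. If the leader is the same in rounds $\tau_i-w,\dots,\tau_i+w-1$, the test in the last of them compares two means that differ by at least $\Delta_m$. It fails to fire with probability at most $\eta$. A change of leader also causes a reset. So, with probability at least $1-\eta$, one of these rounds ends in a reset.

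We now bound $\mathbb E\min(D_i,Z_i)$ in four cases, which cover all $i$.

- If no change up to and including $i$ is exposed, we use the bound $H$. The expected number of such indices is bounded by a constant.
- If $D_i\le\ell$, we use the bound $\ell$.
- If change $i$ is exposed, then with probability at least $1-\eta$ all counters are at most $h+3w\le3h/2$ at the end of round $\tau_i+2w$. By (3), $\mathbb EZ_i\le2\eta H\le2$.
- Suppose $D_{i-1}\le\ell$, and let $e=i-k$ be the last exposed change, so that $k\ge2$. Put $J=D_e+\dots+D_{i-1}>9w$. With probability at least $1-\eta$, the clock at the end of round $\tau_i+2w$ is at most $J/3+3w+2\le J$. We use the bound $\min(D_i,1/a(J))+1$.

In the last case, the largest term of $J$ has its index in $[e,i-2]$. The two monotonicity properties in Lemma 1 give
$$\min\big(D_i,1/a(J)\big)\le k^2\sum_{u=e}^{i-2}\min\big(D_i,1/a(D_u)\big).$$
We average this over the lengths. Fix $k$ and $u$. Among $D_e,\dots,D_{i-2}$ there are at least $k/2-2$ disjoint consecutive pairs that avoid $D_u$. In none of them may both members exceed $\ell$. These pairs, $D_u$, $D_{i-1}$ and $D_i$ are independent. The last case therefore contributes at most
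$$1+F(\ell)\,\mathbb E\,G\big(1/a(D)\big)\sum_{k\ge2}k^3(3/4)^{k/2-2}\le1+C\,F(\ell)\,\mathbb E\,G\big(1/a(D)\big).$$
By Lemma 1, together with $G\le1/\lambda$ and $\mathbb P(D>H^2)\le\lambda$,
$$\mathbb E\,G\big(1/a(D)\big)\le K+1+\sum_nf(n)G(s(n)).$$
We also have $\mathbb E\sum_{v\le D}\beta(v)\le\sum_nS(n)/s(n)$.

Now sum Lemma 3 over the segments that start by time $T$. The terms $CK\lambda n$ add up to at most $CK\lambda T$. What remains is at most $CKH^2$ per segment, so the first segment is negligible. By the law of large numbers, the probability that more than $2\lambda T$ segments start by time $T$ tends to zero, and this event contributes $o(T)$. Summing the expectations above over $2\le i\le2\lambda T$ gives (6). ∎

We turn to the lower bound. It uses a single environment, in which the sequence of mean vectors is independent of the segment lengths. Let $g=\Delta_{\max}/2$ and define
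$$\mu^0=(0,-g,\dots,-g),\qquad \mu^-=\mu^0-\Delta_m(1,\dots,1).$$
For $j\ge2$, let $\mu^j$ be $\mu^0$ with its $j$-th entry replaced by $g$.

Odd segments have means $\mu^-$. Each even segment independently has means $\mu^0$ with probability $1/2$, and $\mu^j$ with probability $1/(2K-2)$ for each $j\ge2$. Conditions (A1) and (A2) hold. If $\Delta_{\max}\ge\Delta_m$, any two distinct values of an arm's mean differ by at least $\Delta_m$, which is the form of the jump condition written in [1].

Fix a policy and an even index $i$. Condition on the policy's random seed and on everything that precedes segment $i$, including its starting time. Renumber the slots so that this segment starts at slot $1$. Let $\mathbb P_0$ be the law of the play if the means stayed at $\mu^0$ forever.

Let $M\ge m$ be a large integer, depending only on $F$ and $K$. Counting only slots $1,\dots,M$, define three conditional expected regrets for each $j\ge2$:

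- $R^0_j$ comes from plays of arm $j$ in segment $i$, on the event that this segment has means $\mu^0$;
- $R^1_j$ comes from segment $i$, on the event that it has means $\mu^j$;
- $R^2_j$ comes from segment $i+2$, on the event that it has means $\mu^j$.

These $3(K-1)$ quantities count disjoint parts of the regret. Moreover,
$$R_j^0=\frac g2\sum_{n\le M}S(n)\,\mathbb P_0(I_n=j).\tag{7}$$

**Lemma 5.** *Under Assumption 1, $R^0_j+R^1_j\ge cL$.*

*Proof.* Let $N$ be the number of plays of arm $j$ in the first $m$ slots, and let $x=\mathbb E_0N$. Let $\mathbb P_j$ be the law under constant means $\mu^j$. The relative entropy of $\mathbb P_0$ with respect to $\mathbb P_j$ on these slots is $2g^2x$ [16, Lemma 15.1].

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any event $E$ [16, Theorem 14.2]. With Markov's inequality, it gives
$$\mathbb P_j(N\le m/2)\ge\tfrac12e^{-2g^2x}-2x/m.$$
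Since $R_j^0\ge gx/4$ and $R^1_j\ge\frac{gm}{8K}\mathbb P_j(N\le m/2)$, we obtain
$$R^0_j+R^1_j\ge\frac{gx}8+\frac{gm}{16K}e^{-2g^2x}.$$
Either $2g^2x\ge\frac12\ln(m/K)$, or the last term is at least $\frac g{16}\sqrt{m/K}$. In both cases the sum is at least $c\ln(m/K)\ge c\epsilon L$. ∎

The next lemma lets us ignore ages below the median. Write $\Psi'=\sum_{n\ge m}\psi(n)$ and $n_0=\lfloor m/4\rfloor$.

**Lemma 6.** *Under Assumption 1, if $r$ is nonincreasing, then $r(n)\le5/m$ for $n\ge n_0$, and*
$$\Psi'\ge\tfrac14\min\{\sqrt{Kpm},\ pm\},\qquad \Psi\le2K+9\Psi'.$$

*Proof.* We have $1/2\le S(n_0+1)\le e^{-n_0r(n_0)}$, so $r(n_0)\le1/n_0\le5/m$. Also $G(s)\ge\min(s,m)/2$. For $n\ge m$, it follows that
$$\psi(n)\ge f(n)\min_s\Big\{\frac{Km}{5s}+\frac p2\min(s,m)\Big\}\ge\frac{f(n)}2\min\{\sqrt{Kpm},\ pm\}.$$
Summing gives the bound on $\Psi'$.

By (2) and the Cauchy–Schwarz inequality, $\sum_{n<m}\psi(n)\le2\sqrt{Kpm}$. This is at most $2K$ if $pm\le K$, and at most $8\Psi'$ otherwise. ∎

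**Lemma 7.** *Under Assumption 1, if $r$ is nonincreasing and $M$ is large enough, then $R^0_j+R^2_j\ge c\Psi'/K-CL$.*

*Proof.* Put $d_0=\lfloor\epsilon L/(4\Delta_m^2)\rfloor$. The function $f=rS$ is nonincreasing, so $F(d_0)\ge cp$.

*Step 1: a short segment goes unnoticed.* Let $N\ge\lambda^{-\epsilon/2}$ be an integer, and consider a *cell* of slots $u+1,\dots,u+3N$. Let $E$ be the event that arm $j$ is not played in the cell. Call the cell *quiet* if $\mathbb P_0(E)\ge1/2$.

For $u<t\le u+N$ and $d\le d_0$, let $\mathbb P_{t,d}$ be the law under means $\mu^0$ for $t$ slots, then $\mu^-$ for $d$ slots, and then $\mu^j$ forever. Note that $d_0\le N$. The vectors $\mu^0$ and $\mu^j$ differ only in arm $j$. Hence $\mathbb P_{t,d}(E)=\mathbb E_0[\mathbf 1_E\Lambda_t]$, where
$$\Lambda_t=\exp\Big(-\Delta_m\sum_{v=t+1}^{t+d}\xi_v-\frac{d\Delta_m^2}2\Big).$$
Each $\Lambda_t$ has mean $1$ and second moment $e^{d\Delta_m^2}\le\lambda^{-\epsilon/4}$. The variables $\Lambda_t$ and $\Lambda_{t'}$ are independent when $|t-t'|\ge d$. Their average $\bar\Lambda$ therefore has variance at most $2d_0\lambda^{\epsilon/4}\le1/16$. For a quiet cell,
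$$\frac1N\sum_{t=u+1}^{u+N}\mathbb P_{t,d}(E)\ge\mathbb P_0(E)-\mathbb E_0|\bar\Lambda-1|\ge\frac14.\tag{8}$$

*Step 2: the cost of a quiet cell.* With probability at least $f(t)f(d)/(4K)$, we have $D_i=t$, $D_{i+1}=d$, and segments $i$ and $i+2$ have means $\mu^0$ and $\mu^j$. Condition on this event.

For $1\le k\le N$, slot $t+d+k$ lies in the cell, and it belongs to segment $i+2$ with probability $S(k)$. When it does, the action in that slot has its law under $\mathbb P_{t,d}$, and so differs from $j$ with probability at least $\mathbb P_{t,d}(E)$. Since $\sum_{k\le N}S(k)=G(N)$, inequality (8) shows that a quiet cell inside $(n,2n]$, with $2n\le M$, contributes at least
$$\frac g{16K}\,N f(2n)\,F(d_0)\,G(N)\tag{9}$$
to $R_j^2$. Disjoint cells involve different values of $D_i$, so their contributions add.

*Step 3: one range of ages.* Let $n=2^kn_0$, with $k\ge0$ and $2n\le M$. Let $x$ be the expected number of plays of arm $j$ in $(n,2n]$ under $\mathbb P_0$. Let $y_n$ be the contribution of these slots to (7), plus the contribution of the event $D_i\in(n,2n]$ to $R_j^2$. Then $y_n\ge gS(2n)x/2$. We claim that
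$$\sum_{2n<t\le4n}\psi(t)\le CK\big(y_n+S(2n)\big).\tag{10}$$
Put $N=\lfloor n/(12(x+1))\rfloor$.

Suppose first that $N<\lambda^{-\epsilon/2}$. Then $n\lambda^{\epsilon/2}\le24(x+1)$. By (2), Lemma 6 and Assumption 1, each term on the left of (10) is at most $2S(2n)\sqrt{5K/m}\le5S(2n)\lambda^{\epsilon/2}$. The sum is at most $240S(2n)(x+1)$, which gives (10).

Suppose now that $N\ge\lambda^{-\epsilon/2}$. The range $(n,2n]$ contains $\lfloor n/(3N)\rfloor\ge\max\{4x,\ n/(6N)\}$ disjoint cells. At most $2x$ of them are not quiet, so at least $n/(12N)$ are quiet. By (9), $Ky_n\ge c\,n\,p\,f(2n)G(N)$. On the other hand, taking $s=N\ge n/(24(x+1))$ in (1) gives
$$\sum_{2n<t\le4n}\psi(t)\le48K\,S(2n)(x+1)+2n\,p\,f(2n)G(N).$$
This proves (10).

*Step 4: summation.* The ranges $(2n,4n]$ cover all ages from $m$ onwards, and $\Psi'\le p/\lambda$ is finite. Choose $M$ so large that the ranges with $2n\le M$ carry at least half of $\Psi'$. We have $\sum_ny_n\le R_j^0+R_j^2$. By Jensen's inequality,
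$$\sum_{k\ge0}S(2^{k+1}n_0)\le\mathbb E\log_2D\le\log_2(1/\lambda).$$
Summing (10) completes the proof. ∎

We can now state the main result.

**Theorem 1.** *Let $F$ have a monotone hazard rate and satisfy Assumption 1. For all sufficiently small $\lambda$,*
$$c\,(KL+\Psi)\le\Gamma(F)\le C\,(KL+\Psi).$$
*If the hazard rate is nondecreasing, then $\Psi\le2L$ and $\Gamma(F)\asymp KL$.*

*Proof. Upper bound.* Suppose $r$ is nondecreasing. For integers $d\le\max(L,\ell)$, we have $F(d)\le d\,r(d)$ and $1/\lambda\le d+1/r(d)$. Hence $F(d)\le2d\lambda$. Taking $s\equiv\infty$ in (1) and (6) gives $\Psi\le2L$ and $\Gamma\le CKL$.

Suppose $r$ is nonincreasing. Then $f$ is nonincreasing, so $F(\ell)\le Cp$. Choose $s(n)$, as a function of $r(n)$, to minimize $K/s+p\,r(n)G(s)$ over $[1,\infty]$.

This schedule is nondecreasing. Indeed, if $r(n')<r(n)$, adding the two optimality inequalities gives $G(s(n))\le G(s(n'))$. If $s(n)>s(n')$, then $s(n)$ would be strictly better than $s(n')$ at age $n'$, a contradiction. Rounding $s$ up to integers at most doubles $G(s)$. Lemma 4 now gives the upper bound.

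*Lower bound.* For nonincreasing $r$, a suitable convex combination of Lemmas 5 and 7, followed by Lemma 6, gives
$$\sum_{j=2}^K(R_j^0+R_j^1+R_j^2)\ge c\,(KL+\Psi).$$
For nondecreasing $r$, Lemma 5 alone gives the same inequality, since $\Psi\le2L$.

The inequality holds for every even $i$ and every past. Sum it over the even segments that start by time $T-M$. Whether a segment is included is determined by the conditioning, and each slot is counted at most twice. By the elementary renewal theorem, the expected number of these segments is $(1+o(1))\lambda T/2$. Thus $\liminf_T\mathbb E\,\mathcal R(T)/(\lambda T)\ge c(KL+\Psi)$ for every policy. ∎

Algorithm 1 is tuned to $F$. In the long run this knowledge is unnecessary, by the standard device of letting one bandit algorithm choose among others [18].

**Corollary 1.** *If the means lie in a known bounded interval, one policy that does not depend on $F$ attains the upper bound of Theorem 1 for every law covered by that theorem.*

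*Proof.* An instance of Algorithm 1 is specified by an integer $H\ge K$ and the values $s(1),\dots,s(H^2)$, so the instances can be enumerated. Let phase $k=2,3,\dots$ consist of $k^3$ blocks of $3k$ slots. In each block, EXP3 picks one of the first $k$ instances and runs it from scratch. Its payoff is the average reward of the block, clipped to the known interval and rescaled to $[0,1]$.

For $n$ trials, $k$ actions and payoffs in $[0,1]$ fixed in advance, EXP3 has expected regret at most $3\sqrt{nk\ln k}$ [17]. This applies once we fix the lengths, the means, the noise and the random seeds of the instances. The clipped average differs from the average of the means played by at most the absolute average noise, whose expectation is at most $k^{-1/2}$.

Hence the regret per slot in phase $k$ exceeds that of any fixed instance, restarted in each block, by $o(1)$. Seen from the start of a block, the lengths of the segments after the current one are independent copies of $D$. Lemma 4 therefore applies to all blocks uniformly. Finally, each phase is a vanishing fraction of the time that precedes it. ∎

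## 4. Case-Study: Weibull and Power-Law Stationary Periods

We evaluate Theorem 1 for two standard models of bursty events. In this section, constants may also depend on the shape parameters.

**Weibull Periods:** By (2) and the Cauchy–Schwarz inequality, $\Psi\le2\sqrt{Kp/\lambda}$. If $r$ is nonincreasing, Lemma 6 gives $K+\Psi\ge\frac14\sqrt{Kpm}$. So if, in addition, the median is comparable to the mean, then
$$\Gamma(F)\asymp KL+\sqrt{Kp/\lambda}.\tag{11}$$
For such laws, regret of order $KL$ per change is possible if and only if $p=O(K\lambda L^2)$.

The quantity $p$ plays the role of $p_{change}$ in [1]. It is not enough for it to be small: it must be nearly as small as the change rate itself. The Poisson model has $p\sim\lambda L$, so for two arms it meets the condition with only a logarithmic factor to spare.

**Corollary 2.** *Fix $\kappa>0$, and let $\mathbb P(D>n)=\exp(-(n/n_1)^\kappa)$ with $n_1\to\infty$. If $K\le\lambda^{-1+2\epsilon}$, then*
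$$\Gamma(F)\asymp KL+\sqrt K\,\lambda^{-(1-\kappa)/2}L^{\kappa/2}.$$

*Proof.* Here $m\asymp1/\lambda\asymp n_1$ and $p\asymp(\lambda L)^\kappa$. For $\kappa\le1$ the hazard rate is nonincreasing, and (11) applies. For $\kappa>1$ it is nondecreasing, and both sides have order $KL$. ∎

For fixed $K$ and $\kappa<1$, the minimax regret per slot is $\lambda^{(1+\kappa)/2}$ up to logarithms. Every exponent between $1/2$ and $1$ occurs, although each change moves every arm by at least $\Delta_m$.

**Power-Law Periods:** When the segment lengths spread over many scales, (11) no longer applies and the full formula is needed. Let $\varphi=(1+\sqrt5)/2$ and $\alpha^*=2-\varphi=(3-\sqrt5)/2\approx0.382$.

**Corollary 3.** *Fix $K$ and $\alpha,\zeta\in(0,1)$. Let $\mathbb P(D>n)=(1+n/n_1)^{-\alpha}e^{-n/n_2}$, where $n_1=n_2^{\zeta}$ and $n_2\to\infty$. With $Q=n_2/n_1$,*
$$\Gamma(F)\asymp\begin{cases}L,&\alpha>\alpha^*,\\[2pt] L^{\varphi},&\alpha=\alpha^*,\\[2pt] L^{1/(2-\alpha)}\,Q^{(1-3\alpha+\alpha^2)/(2-\alpha)},&\alpha<\alpha^*.\end{cases}$$

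*Proof.* The tail is log-convex, so $r$ is nonincreasing. We have
$$r(n)\asymp\frac1{n_1+n}+\frac1{n_2},\qquad m\asymp n_1,\qquad L\asymp\ln Q,\qquad p\asymp \frac L{n_1}.$$
Assumption 1 holds with $\epsilon=\zeta/2$. Integrating the tail gives
$$p\,G(n_1u)\asymp L\min\{u,\ u^{1-\alpha},\ Q^{1-\alpha}\}.$$

By (2), ages up to $n_1L$ contribute at most $2\sqrt{Kpn_1L}=O(L)$ to $\Psi$.

For $n=n_1y$ with $L\le y\le Q$, we have $S(n)\asymp y^{-\alpha}$ and $r(n)\asymp1/n$. Put $\chi=(1-\alpha)/(2-\alpha)$. Then
$$\psi(n)\asymp\frac{y^{-\alpha}}n\,\min_u\Big\{\frac yu+L\min\{u,u^{1-\alpha},Q^{1-\alpha}\}\Big\}\asymp\frac{L^{1-\chi}\,y^{\chi-\alpha}}n,$$
because the decreasing and the nondecreasing term meet at $u=(y/L)^{1/(2-\alpha)}\in[1,Q]$.

For $n>n_2$ we have $r(n)\asymp1/n_2$, and $\sum_{n>n_2}S(n)\asymp n_2Q^{-\alpha}$. These ages contribute the same order as the ages in $[n_2/2,n_2]$. Altogether,
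$$\Gamma(F)\asymp L+L^{1/(2-\alpha)}\int_L^Qy^{\chi-\alpha-1}\,dy.$$
The exponent $\chi-\alpha=(1-3\alpha+\alpha^2)/(2-\alpha)$ is positive for $\alpha<\alpha^*$, which gives the third case. For $\alpha>\alpha^*$, the second term has order $L^{1-\alpha}$. At $\alpha^*$, it has order $L^{1+1/\varphi}=L^\varphi$. ∎

The dependence of the schedule on age matters here. With a constant schedule, the right side of (6) is at least of order $Q^{(1-\alpha)^2/(2-\alpha)}$. This is polynomial even for $\alpha>\alpha^*$, where the minimax regret per change is logarithmic.

## 5. Conclusion

We have determined, within constant factors, the minimax regret of $K$-armed Gaussian bandits whose global changes follow a renewal process with a monotone hazard rate. Logarithmic regret per change is the best possible in the Poisson model of [1], and it persists for all nondecreasing hazard rates. For bursty laws, nearby changes can cancel on the watched arm, and every policy pays the additional amount $\Psi$, which can be polynomial in $1/\lambda$.

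The results concern the long-run average and use Assumption 1, and the constants are not sharp. For hazard rates that are not monotone, the bounds from Lemmas 4 and 5 still hold, but we have not shown that they match.
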